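\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\title{Extreme stability and the odds-Marshall-Olkin model\\ for families with boundedly many intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marshall-Olkin family and its extensions through the odds function are closed under minima and maxima of samples of geometric size. We ask which other sample sizes, and which further transformations, are compatible with such closure. We work with families of continuous distribution functions in which the set where two members differ consists of a uniformly bounded number of intervals. These families, called tame, include all those whose distribution functions or densities are given by a finite formula in arithmetic operations, exponentials and logarithms. Our main theorem is that two distortions without interior fixed points that preserve a tame family must commute. It assumes neither smoothness nor stability under the inverse distortions. Consequently, a tame family closed under both the minimum and the maximum of $N$ observations exists if and only if the generating function of $N$ satisfies $\varphi(1-\varphi(1-t))=t$. Among sample sizes with monotone hazard rate, this leaves only the geometric law. We also prove that a tame family closed under all geometric minima can be preserved only by the distortions $\Lambda\mapsto\beta\Lambda^\theta$ of the odds function, which characterises the odds-Marshall-Olkin model.
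\end{abstract}

\noindent\textbf{Keywords:} Marshall-Olkin family, Random extremes, Odds function, Distortion, H\"older's theorem

\noindent\textbf{MSC Classification:} 62E10, 60E05, 60G70, 37E05

\section{Introduction}

A common way of enlarging a family of distributions is to compose its members with a distortion of the unit interval. Usually each repetition of this step adds further parameters. The construction of \cite{MO} is a notable exception: the family it produces contains the minimum and the maximum of a geometric number of independent observations from any of its members. Marshall and Olkin called this geometric extreme stability, and argued that it should not be expected for other laws of the sample size.

\cite{AHO} extended the construction through the odds function $\Lambda_F=F/(1-F)$. Their odds-Marshall-Olkin (oMO) model has odds $\beta\Lambda_F^\theta$. Their distorted (d-oMO) model has odds $\beta((\alpha+\Lambda_F)^\theta-\alpha^\theta)$, and was designed to include proportional hazards as well. They proved that the larger model is still geometric extreme stable, and remarked that it does not appear to be closed under maxima of samples of fixed size. This raises two questions that do not depend on any particular formula. For which sample sizes $N$ can a parametric family be closed under both minima and maxima? And which transformations can a parametric family absorb without losing geometric stability?

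Earlier work on the first question prescribes the form of the family or of the model for $N$. \cite{Voorn} considered location-scale families and sequences of sample sizes tending to $1$, and found only geometric laws. \cite{Shaked} studied the equation stating that the $N$-maximum exactly undoes the $N$-minimum. He gave non-geometric solutions, and showed that the solutions meromorphic in the plane are geometric. \cite{SN} reached the same equation by requiring the two extremes to act on one distribution through mutually inverse changes of location and scale. \cite{VG25} call its solutions auto-reversible and construct more of them. They also exhibit non-geometric models that are stable under one kind of extreme. The closest result to ours is that of \cite{VG26}: in a connected, smoothly parametrised, finite-dimensional model of generating functions that has non-empty interior and is closed under composition, all members commute. That theorem concerns a continuum of sample sizes and one kind of extreme at a time. These results leave open whether, for a given Poisson or binomial $N$ say, some family with many parameters could be closed under both extremes.

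Some restriction on the family is needed, since the iterated minima and maxima of any distribution form a countable stable family. We assume only that two members meet a bounded number of times, in the sense of Definition~\ref{def:tame}, and call such families tame. Families given by the usual closed formulas are tame, whatever their number of parameters.

We prove that two distortions without interior fixed points that preserve a tame family must commute. This answers the first question for tame families, with no condition on $N$: Shaked's equation is necessary as well as sufficient. The expectation of Marshall and Olkin is then correct for every sample size with monotone hazard rate, and Voorn's conclusion on the sample sizes extends to all tame families. As for the second question, a tame family that is stable under all geometric minima can be preserved only by oMO distortions. Moreover, no tame family is closed under both a geometric extreme and maxima of a fixed size $n\geq2$. So the failure suspected in \cite{AHO} does occur, and it cannot be repaired by a more elaborate formula.

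The commutation theorem is related to the theorems of H\"older and Solodov on groups of homeomorphisms of the line whose non-trivial elements have no fixed point, or at most one. See \cite{Navas}, and \cite{FF}, \cite{Akh} and \cite{Car} for extensions. Those results concern groups. Here inverses are not available, as closure under maxima gives no way of undoing a maximum, so a different argument is required.

Section~\ref{sec:prelim} introduces tame families, and Section~\ref{sec:comm} proves the commutation theorem. Section~\ref{sec:ext} applies it to random extremes. Section~\ref{sec:omo} characterises the oMO model.

\section{Preliminaries and basic definitions}
\label{sec:prelim}

A \emph{distortion} is an increasing homeomorphism $T$ of $[0,1]$. Its \emph{dual} is $T^*(t)=1-T(1-t)$, and $(T_1\circ T_2)^*=T_1^*\circ T_2^*$. We call $T$ \emph{one-sided} if $T(t)\neq t$ for $0<t<1$. A family $\FF$ of distribution functions is \emph{stable} under $T$ if $T\circ F\in\FF$ for every $F\in\FF$.

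A \emph{sample size} is a random variable $N$ with values in $\{1,2,\ldots\}$ and $P(N=1)<1$. Let $\varphi$ be its generating function. The maximum and the minimum of $N$ independent observations from $F$, independent of $N$, have distribution functions $\varphi\circ F$ and $\varphi^*\circ F$. Both $\varphi$ and $\varphi^*$ are one-sided distortions. A family that is stable under both is called \emph{$N$-extreme stable}.

A \emph{link} is an increasing homeomorphism $L:(0,1)\to\R$, and its \emph{shifts} are the distortions $L^{-1}(L+b)$, $b\in\R$. The shifts of the logit link $\log\frac{t}{1-t}$ multiply the odds by a constant. They are the \emph{Marshall-Olkin distortions}. If $N$ is geometric with $P(N=1)=p$, the maximum multiplies the odds by $p$ and the minimum by $1/p$.

For continuous functions $u,v$ on an interval, let $c(u,v)$ be the number of connected components of $\{u\neq v\}$. If $u-v$ takes alternating strict signs at $k$ points, then $c(u,v)\geq k$.

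\begin{definition}
\label{def:tame}
A non-empty set of continuous functions on an interval is \emph{tame} if there is a finite $d$ such that $c(u,v)\leq d$ for any two of its members. A \emph{tame family} is a tame set of continuous distribution functions on $\R$.
\end{definition}

Call a function \emph{elementary} if it is built from its arguments and real constants by finitely many arithmetic operations, real exponentials, logarithms, and case distinctions given by inequalities between such expressions.

\begin{proposition}
\label{prop:tame}
A non-empty family $\{F_\vartheta:\vartheta\in\Theta\subset\R^m\}$ of continuous distribution functions is tame in each of the following cases:
\begin{enumerate}
\item $F_\vartheta(x)$ is elementary in $(\vartheta,x)$;
\item $F_\vartheta=T_\vartheta\circ F$, where $F$ is any continuous distribution function and the distortions $T_\vartheta(t)$ are elementary in $(\vartheta,t)$;
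\item $F_\vartheta$ has a density proportional to a function $q_\vartheta(x)$ that is elementary in $(\vartheta,x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The real field with exponentiation is o-minimal \citep{Wilkie}. Therefore a subset of the line defined by elementary inequalities has a number of components that is bounded uniformly in the parameters \citep[Chapter~3]{vdD}. This gives case 1. The preimage under $F$ of a non-empty open subinterval of $(0,1)$ is a non-empty open interval, so
\begin{equation}
\label{eq:transfer}
c(T_1\circ F,T_2\circ F)=c(T_1,T_2)
\end{equation}
for all distortions $T_1,T_2$. This gives case 2. In case 3, treat the normalising constants as additional parameters. The line splits into boundedly many intervals on which the difference of two densities is positive, zero or negative. On each of them, the difference of the distribution functions is strictly monotone or constant.
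\end{proof}

In particular, the oMO and d-oMO families over any continuous baseline are tame.

Let $\HH$ be the group of increasing homeomorphisms of $\R$. In $\HH$, products and powers denote compositions, and our semigroups contain the identity. By \eqref{eq:transfer}, the distortions under which a tame family is stable form a tame semigroup. Conjugation by a link turns it into a tame subsemigroup of $\HH$.

We use two simple facts. First, an element of $\HH$ without fixed points is conjugate in $\HH$ to $x\mapsto x+1$ or to $x\mapsto x-1$. It is always conjugate to the former if decreasing conjugacies are allowed. Second, if $c(u,v)<\infty$, then one of $u<v$, $u=v$, $u>v$ holds throughout a neighbourhood of $+\infty$, and likewise at $-\infty$. We call $\pm\infty$ the two \emph{ends}.

\section{Distortions preserving a tame family}
\label{sec:comm}

The commutation theorem rests on three lemmas. Each proof constructs two long compositions whose difference alternates in sign too often. Throughout, $d$ is the bound in Definition~\ref{def:tame}. The first lemma shows that the two maps move points at comparable speeds.

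\begin{lemma}
\label{lem:speed}
Let $f,g\in\HH$ have no fixed points and generate a tame semigroup. After possibly exchanging $f$ and $g$, and conjugating by a homeomorphism of $\R$, we have $f(x)=x+1$ and $\sup_x|g(x)-x|<\infty$.
\end{lemma}

\begin{proof}
Write $\hat f$ for whichever of $f,f^{-1}$ exceeds the identity, and define $\hat g$ likewise. For $m,n\geq1$, the number $c(\hat f^n,\hat g^m)$ equals $c(f^n,g^m)$ or $c(f^ng^m,\id)$, so it is finite. Say that $f$ \emph{controls} $g$ at an end if $\hat g\leq\hat f^n$ near that end for some $n$. If this fails, then for every $n$ we have $\hat f^n<\hat g$ near that end, and in particular $g$ controls $f$ there. It suffices to show that one of the maps controls the other at both ends.

Suppose not. Then $f$ fails to control $g$ at one end, and $g$ fails to control $f$ at the other. Conjugate so that $f(x)=x+1$. The operation that replaces $u$ by $x\mapsto-u^{-1}(-x)$ fixes $f$, reverses products, preserves $c$, and carries an inequality near one end to the same inequality near the other. Applying it if necessary, we may assume that
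\begin{equation}
\label{eq:ends}
|g^m(x)-x|<1\ \text{ near }-\infty,\qquad \hat g^{-1}<f^n<\hat g\ \text{ near }+\infty,
\end{equation}
for each $m\geq1$ and $n\in\Z$, the neighbourhoods depending on $m$ and $n$.

For an integer $r\geq0$, call $x$ \emph{$r$-positive} for a pair $(u,v)$ if $u(x-r)>v(x+r)$, and \emph{$r$-negative} if $v(x-r)>u(x+r)$. We show by induction on $k$ that, for every $r$, some pair of words in $f,g$ has points $x_1<\cdots<x_k$ that are alternately $r$-positive and $r$-negative. This will contradict tameness. The case $k=0$ is trivial.

Take words $u,v$ of length at most $\ell$ with $k$ such points for $r+1$. Put $m=2\ell+4$ and consider the two pairs
\[
(uf^ng^m,\;vf^n)\qquad\text{and}\qquad(uf^n,\;vf^ng^m).
\]
Fix $n$ so large that $g^m$ moves each of the points $x_i-n\pm r$ by less than $1$. Then, for either pair, $x_i-n$ is $r$-positive or $r$-negative with the same sign that $x_i$ had.

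Write $g=\hat g^{\varepsilon}$ with $\varepsilon=\pm1$. By \eqref{eq:ends}, near $+\infty$,
\[
\hat g^{\varepsilon m-\ell-2}\leq uf^ng^mf^{\pm r}\leq\hat g^{\varepsilon m+\ell+2},
\qquad
\hat g^{-\ell-1}\leq vf^{n\pm r}\leq\hat g^{\ell+1}.
\]
Hence all large $x$ are $r$-positive for the first pair if $\varepsilon=1$, and $r$-negative if $\varepsilon=-1$. By symmetry, the second pair gives the opposite sign. One of the two pairs therefore has $k+1$ alternating points.
\end{proof}

Next we bound the oscillation of $u(x)-x$, independently of the length of the word $u$.

\begin{lemma}
\label{lem:osc}
Let $S\subset\HH$ be a tame semigroup containing $f(x)=x+1$. If $u\in S$ and $\delta(x)=u(x)-x$ is bounded, then $|\delta(y)-\delta(z)|\leq2d+3$ for all $y,z\in\R$.
\end{lemma}

\begin{proof}
Since $c(u,f^j)<\infty$ for every $j\in\Z$, near each end $\delta$ stays in an interval of length $1$. Put $k=d+1$, and suppose that $y<z$ and $|\delta(y)-\delta(z)|>2k+1$. Define $x_0\in\R$ and $v,w\in S$ as follows.
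\begin{itemize}
\item If $\delta(z)>\delta(y)$, take $b=\lceil z-y\rceil+k$, $x_0=y-k$, $v=uf^b$ and $w=f^bu$.
\item If $\delta(z)<\delta(y)$, take $b=\lfloor z-y\rfloor-k$, $x_0=y$, $v=f^bu$ and $w=uf^b$. Here $b\geq0$, because $z-y>\delta(y)-\delta(z)$.
\end{itemize}
In both cases, the monotonicity of $u$ gives
\begin{equation}
\label{eq:gap}
v(x_0)-w(x_0+k)\geq|\delta(y)-\delta(z)|-k-1>k.
\end{equation}
There are also $a_-,a_+$ and $R$ such that $v(x)-x$ and $w(x)-x$ both lie in $[a_-,a_-+1]$ for $x\leq-R$, and both lie in $[a_+,a_++1]$ for $x\geq R$.

Let $U\in S$ consist of $k$ stages, applying $f^nv$ at the odd stages and $f^nw$ at the even ones. Define $V$ in the same way with $v$ and $w$ exchanged. For large $n$, follow the point
\[
x_i=x_0-(i-1)(n+a_-),\qquad 1\leq i\leq k,
\]
under $U$ and under $V$. Both trajectories enter each of the first $i-1$ stages below $-R$, so both enter stage $i$ in $[x_0,x_0+k]$. By \eqref{eq:gap}, the one that receives $v$ at stage $i$ leaves it ahead by more than $k$. Both enter all later stages above $R$, so each of these changes their difference by at most $1$. Thus $U(x_i)-V(x_i)$ has the sign of $(-1)^{i-1}$. This gives $c(U,V)\geq d+1$, a contradiction.
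\end{proof}

The last lemma turns a uniform approximation into an identity.

\begin{lemma}
\label{lem:rigid}
Let $f(x)=x+1$ and $h\in\HH$ generate a tame semigroup. Suppose that there is a constant $C$ such that $|w(x)-x-n|\leq C$ for all $x$, all $n$, and all words $w$ of length $n$ in $f,h$. Then $h=f$.
\end{lemma}

\begin{proof}
Put $\gamma=f^{-1}h$ and $\gamma_n(x)=\gamma(x+n)-n$. For a finite set $A=\{n_1<\cdots<n_r\}\subset\Z$, let $\Gamma_A=\gamma_{n_r}\cdots\gamma_{n_1}$, with $\Gamma_\emptyset=\id$. The words of length $n$ are the maps $f^n\Gamma_A$ with $A\subset\{0,\ldots,n-1\}$. Moreover, $\Gamma_{A+m}(x)=\Gamma_A(x+m)-m$. Hence, for all finite $A,B\subset\Z$,
\begin{equation}
\label{eq:Gamma}
|\Gamma_A(x)-x|\leq C,\qquad c(\Gamma_A,\Gamma_B)\leq d.
\end{equation}
In particular, near each end we have $\gamma>\id$, $\gamma=\id$ or $\gamma<\id$.

\medskip\noindent\emph{Step 1: a limit map at each end.}
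Suppose that $\gamma>\id$ on $[R,\infty)$. Enlarging $R$, we have either $\gamma_1\geq\gamma$ or $\gamma_1<\gamma$ throughout this half-line. In the first case, $\gamma_n\geq\gamma$ there for every $n\geq0$. With $x=R+C$, this gives $\gamma^m(x)\leq\Gamma_{\{0,\ldots,m-1\}}(x)\leq x+C$ for all $m$. Then $\gamma^m(x)$ converges to a fixed point of $\gamma$ in the half-line, which is impossible.

So $\gamma_1<\gamma$ on $[R,\infty)$, and $\gamma_n(x)$ decreases strictly once $n\geq R-x$. Its limit $\pi(x)$ is non-decreasing in $x$ and satisfies
\[
\pi\geq\id,\qquad \pi(x+1)=\pi(x)+1,\qquad \pi<\gamma\ \text{ on }[R,\infty).
\]
If $n_j\to\infty$ and $(y_j)$ is bounded with $\limsup y_j\leq y$, then
\begin{equation}
\label{eq:usc}
\gamma_{n_j}(y_j)\geq\pi(y_j)\ \text{ for large }j,\qquad \limsup_j\gamma_{n_j}(y_j)\leq\pi(y).
\end{equation}
The second inequality holds because, for each large fixed $m$, eventually $\gamma_{n_j}(y_j)\leq\gamma_m(y_j)$, and $\gamma_m$ is continuous.

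We claim that $\pi\circ\pi=\pi$. By \eqref{eq:usc}, $\gamma_{n+1}\gamma_n\to\pi\circ\pi$ pointwise. So, by \eqref{eq:Gamma}, $\gamma-\pi\circ\pi$ cannot take alternating strict signs at $d+1$ points. By \eqref{eq:Gamma} and \eqref{eq:usc}, the non-decreasing sequence of iterates $\pi^m(0)$ is bounded by $C$. Let $s$ be its limit. Then $\pi(\pi(x))\leq s+n$ whenever $x<s+n$ and $n\in\Z$. For large $n$ we have $\gamma(s+n)>s+n$, so $\gamma(x)>\pi(\pi(x))$ for $x$ slightly below $s+n$. Thus $\gamma-\pi\circ\pi$ is positive at arbitrarily large points, and must be non-negative near $+\infty$. Translating by integers and passing to the limit gives $\pi\geq\pi\circ\pi$. The reverse inequality follows from $\pi\geq\id$.

This argument does not depend on the order of the factors of $\Gamma_A$. It applies equally at $-\infty$, with $n\to-\infty$, and to the case $\gamma<\id$, with the inequalities reversed. Denote the resulting limits by $\pi_+$ and $\pi_-$, taking the identity at an end near which $\gamma=\id$. Let $J_\pm(x)$ be the closed interval with endpoints $x$ and $\pi_\pm(x)$. Applying \eqref{eq:usc} repeatedly and using $\pi_\pm\circ\pi_\pm=\pi_\pm$, we obtain:
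\begin{quote}
$(*)$ If $y_j\to x$ and the sets $A_j$ have bounded size and all their elements tend to $\pm\infty$, then every accumulation point of $\Gamma_{A_j}(y_j)$ lies in $J_\pm(x)$.
\end{quote}

\noindent\emph{Step 2: choice of a point.}
Suppose that $\gamma\neq\id$. We claim that there is $x_0$ with
\begin{equation}
\label{eq:x0}
\pi_-(x_0)=x_0,\qquad J_+(x_0)\cap J_+(\gamma(x_0))=\emptyset.
\end{equation}
The fixed points of $\pi_-$ form a non-empty set that is invariant under integer translations. If $\gamma>\id$ or $\gamma<\id$ near $+\infty$, any sufficiently large point of this set will do, since $\gamma(x_0)$ then lies strictly beyond $\pi_+(x_0)$. If $\gamma=\id$ near $+\infty$, we need only a fixed point of $\pi_-$ that $\gamma$ moves. A very negative one works, unless $\gamma=\id$ near $-\infty$ too. In that case $\pi_-=\id$, and any point moved by $\gamma$ works.

\medskip\noindent\emph{Step 3: alternating signs.}
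Let $k=d+1$ and let $\ell$ be a large integer. Let $A$ and $B$ consist of the numbers $i\ell$, $1\leq i\leq k$, with $i$ odd and with $i$ even, respectively. Then
\[
(\Gamma_A-\Gamma_B)(x_0-i\ell)=\Gamma_{A-i\ell}(x_0)-\Gamma_{B-i\ell}(x_0).
\]
In each term on the right, the factors with negative index act first. By $(*)$ and \eqref{eq:x0}, they move $x_0$ by an amount that tends to $0$ as $\ell\to\infty$. Exactly one of the two terms contains the factor $\gamma_0=\gamma$, namely the first when $i$ is odd and the second when $i$ is even. By $(*)$, that term accumulates in $J_+(\gamma(x_0))$ and the other in $J_+(x_0)$. These intervals are disjoint, so for large $\ell$ the signs alternate with $i$. This contradicts \eqref{eq:Gamma}.
\end{proof}

\begin{theorem}
\label{thm:main}
For one-sided distortions $T_1$ and $T_2$, the following are equivalent:
\begin{enumerate}
\item some tame family is stable under both $T_1$ and $T_2$;
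\item $T_1$ and $T_2$ commute, and each composition $T_1^m\circ T_2^n$, $m,n\in\Z$, is either the identity or one-sided.
\end{enumerate}
If $T_1$ and $T_2$ are $C^2$ with positive derivatives on $(0,1)$, these are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{2}
\item $T_1$ and $T_2$ are shifts of a common link.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. By Lemma~\ref{lem:speed}, we may represent the two distortions by $f(x)=x+1$ and a map $g\in\HH$ with $g(x)-x$ bounded. Put $C=2d+3$. By Lemma~\ref{lem:osc}, $w(x)-x$ has oscillation at most $C$ for every word $w$ in $f,g$.

Near $+\infty$ we have either $fg\leq gf$ or $fg\geq gf$. Exchanging adjacent letters shows that a word with $n$ letters $f$ and $m$ letters $g$ lies between $f^ng^m$ and $g^mf^n$ near $+\infty$. These two maps differ by $|g^m(x+n)-g^m(x)-n|\leq C$. So two words with the same letter counts differ by at most $C$ near $+\infty$. By the oscillation bound, they differ by at most $3C$ everywhere.

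Let $h_0=f^{j}fg$ and $h_1=f^{j}gf$, with $j\geq0$ so large that $h_0(x)\geq x+1$ for all $x$. A word $w$ of length $n$ in $h_0,h_1$ has the same counts of $f$ and $g$ as $h_0^n$. Hence
\[
h_0^{\,n-3C}\leq w\leq h_0^{\,n+3C}.
\]
After conjugating $h_0$ to $x\mapsto x+1$, Lemma~\ref{lem:rigid} gives $h_1=h_0$. Therefore $fg=gf$.

Now every $h=f^mg^n$, $m,n\in\Z$, can be written as $u^{-1}v$ with $u,v$ words in $f,g$. So the open set $\{h\neq\id\}$ has finitely many components. It is invariant under integer translations, so it is empty or all of $\R$. This proves 2.

Conversely, assume 2 and let $F$ be a continuous distribution function. The family of all $T_1^m\circ T_2^n\circ F$ is stable under both distortions, and is tame with $d=1$.

Clearly 3 implies 2. Finally, assume 2 and the smoothness condition. The quotient of $(0,1)$ by $T_1$ is a $C^2$ circle, on which $T_2$ induces an orientation-preserving $C^2$ diffeomorphism. Denjoy's theorem states that such a diffeomorphism with irrational rotation number is topologically conjugate to a rotation \citep[see][]{Navas}. In that case, a lift of the conjugacy is the required link. If the rotation number is rational, some $T_1^m\circ T_2^n$ with $n\neq0$ has an interior fixed point, and so is the identity. The group generated by $T_1,T_2$ is then abelian, torsion-free and of rank one, hence cyclic. Its generator is one-sided, and we take a link of which it is a shift.
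\end{proof}

One-sidedness cannot be dropped. The oMO family is tame and stable under all the maps $\Lambda\mapsto\beta\Lambda^\theta$, and these do not commute.

\section{Stability under random extremes}
\label{sec:ext}

Generating functions and their duals satisfy the smoothness condition of Theorem~\ref{thm:main}. So two random extremes, of either kind and with any two sample sizes, preserve a common tame family exactly when they are shifts of one link. For the minimum and maximum with the same sample size, this becomes an explicit equation.

\begin{theorem}
\label{thm:MO}
For a sample size $N$ with generating function $\varphi$, the following are equivalent:
\begin{enumerate}
\item there is a tame $N$-extreme stable family;
\item $\varphi(1-\varphi(1-t))=t$ for all $t\in[0,1]$;
\item there is a link $L$ with $L\circ\varphi=L-1$ and $L\circ\varphi^*=L+1$.
\end{enumerate}
When they hold, every continuous distribution function $F$ belongs to the tame $N$-extreme stable family $\{L^{-1}(L\circ F+b):b\in\R\}$.
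\end{theorem}

\begin{proof}
Assume 1 and put $T=\varphi\circ\varphi^*$. By Theorem~\ref{thm:main}, $T^*=\varphi^*\circ\varphi=T$. Therefore $T(\frac12)=1-T(\frac12)$, so $T$ fixes $\frac12$ and is not one-sided. By the same theorem, $T$ is the identity, which is 2. If 2 holds, then $\varphi^*=\varphi^{-1}$, and any link conjugating $\varphi$ to $x\mapsto x-1$ satisfies 3. If 3 holds, the stated family is $N$-extreme stable and is tame with $d=1$.
\end{proof}

Thus the two extremes can be kept inside a tame family only if each one exactly undoes the other. For the usual sample size distributions, this singles out the geometric law.

\begin{corollary}
\label{cor:hazard}
Let the sample size $N$ have a monotone hazard rate $P(N=n\mid N\geq n)$. A tame $N$-extreme stable family exists if and only if $N$ is geometric.
\end{corollary}

\begin{proof}
The geometric law satisfies condition 2 of Theorem~\ref{thm:MO}. Conversely, assume that condition and put $p=P(N=1)$. Comparing the derivatives of $\varphi^*$ and $\varphi^{-1}$ at $0$ gives $EN=1/p$, with $1/0=\infty$, as also noted in \cite{VG25}.

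If the hazard rate is non-decreasing, then $EN<\infty$, so $p>0$, and $P(N>n)\leq(1-p)^n$ for all $n\geq0$. If it is non-increasing, then again $p>0$, and $P(N>n)\geq(1-p)^n$ for all $n\geq0$. In either case both sides sum to $1/p$, so equality holds for every $n$.
\end{proof}

Log-concave and log-convex probability sequences have monotone hazard rates. The corollary therefore excludes every constant sample size, and every shifted or zero-truncated Poisson, binomial and non-geometric negative binomial law. It also excludes the logarithmic and zeta laws. The exclusion holds for each single value of the parameters. In particular, no tame family is closed under both the minimum and the maximum of two observations.

Some assumption on $N$ is needed. Shaked's functions $1-(1-t^m)^{1/m}$, $m=2,3,\ldots$, satisfy condition 2 of Theorem~\ref{thm:MO}. So do the functions $1-\lambda^{-1}\log(1+e^\lambda-e^{\lambda t})$, $\lambda>0$, of \cite{VG25}, whose laws have all moments finite. In the next example the link is explicit too.

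\begin{example}
Let $N$ be half the time that a simple symmetric random walk takes to reach level $4$. Its generating function is
\[
\varphi(t)=\frac{(1-\sqrt{1-t})^4}{t^2}=\left(\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}}\right)^2.
\]
Let $K(t)=\int_0^{\pi/2}(1-t\sin^2s)^{-1/2}\,ds$ and $\omega(t)=K(t)/K(1-t)$. Like the ordinary odds, $\omega$ increases from $0$ to $\infty$ and satisfies $\omega(1-t)=1/\omega(t)$. Landen's classical transformation states that $\omega(\varphi(t))=\omega(t)/2$, and hence $\omega(\varphi^*(t))=2\omega(t)$. So the model $\omega(G)=\beta\,\omega(F)$, $\beta>0$, is an $N$-extreme stable analogue of proportional odds. If $X$ has distribution function $\omega^{-1}$, its $N$-maximum is distributed as $2X$ and its $N$-minimum as $X/2$.
\end{example}

Such examples disappear when the sample sizes can approach $1$. \cite{Voorn} proved this for location-scale families.

\begin{corollary}
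\label{cor:Voorn}
Let a tame family be stable under $N_k$-maxima and $M_k$-minima for all $k\geq1$, where $P(N_k=1)\to1$ and $P(M_k=1)\to1$. Then all the sample sizes $N_k$ and $M_k$ are geometric.
\end{corollary}

\begin{proof}
Let $\varphi_k$ and $\psi_k$ be the generating functions, and put $p_k=\varphi_k'(0)$ and $q_k=\psi_k'(0)$. By Theorem~\ref{thm:main}, all the maps $\varphi_k$ and $\psi_j^*$ commute with each other. Along a subsequence the coefficients of the following series converge, so that on $[0,1)$
\[
\frac{t-\varphi_k(t)}{1-p_k}\to a(t),\qquad\frac{t-\psi_k(t)}{1-q_k}\to b(t).
\]
Each limit has the form $t-\sum_{n\geq2}r_nt^n$ with $r_n\geq0$ and $\sum r_n\leq1$. So each is positive on $(0,1)$ and has a non-positive third derivative.

Let $T$ be any of the commuting maps. Divide the identity $T(t)-T(\varphi_k(t))=T(t)-\varphi_k(T(t))$ by $1-p_k$ and pass to the limit. This gives $T'(t)a(t)=a(T(t))$, so $\int_t^{T(t)}ds/a(s)$ does not depend on $t$. Take $T=\psi_k^*$, divide by $1-q_k$ and pass to the limit again. It follows that $b(1-t)/a(t)$ is a positive constant.

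The third derivative of $t\mapsto b(1-t)$ is non-negative, so $a'''=0$. As $b(0)=0$, we also have $a(1-)=0$. Hence $a(t)=t(1-t)$. Every $T$ is therefore a shift of the logit link, and the sample sizes are geometric.
\end{proof}

\section{A characterisation of the odds-Marshall-Olkin model}
\label{sec:omo}

We now ask which transformations can coexist with geometric stability. For one-sided distortions, a single geometric sample size already gives a strong restriction.

\begin{corollary}
\label{cor:single}
Let a tame family be stable under the minimum, or the maximum, for one geometric sample size. Suppose it is also stable under a one-sided distortion $T$ that has a finite derivative at $0$ or at $1$. Then $T$ is a Marshall-Olkin distortion. In particular, the family is not stable under the minimum or the maximum for any non-geometric sample size, nor under any proportional hazards distortion $1-(1-t)^\theta$ with $\theta\neq1$.
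\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $T$ commutes with a non-trivial Marshall-Olkin distortion and with its inverse. Passing to duals if necessary, assume that $T'(0)$ is finite. If $\Phi$ represents $T$ on the odds scale, then $\Phi(py)=p\Phi(y)$ for some $p\in(0,1)$. Hence $\Phi(y)=\lim_np^{-n}\Phi(p^ny)=T'(0)y$. Generating functions and proportional hazards distortions have a finite derivative at $0$, and duals of generating functions have one at $1$.
\end{proof}

Distortions with interior fixed points are not covered by Theorem~\ref{thm:main}. We can classify them, still without any smoothness assumption, when a half-line of shifts is available.

\begin{theorem}
\label{thm:affine}
Let $L$ be a link, and let a tame family be stable under the shifts $L^{-1}(L+b)$ for all $b>0$, or for all $b<0$. Then every distortion $T$ under which it is stable satisfies $L\circ T=\theta L+b_0$ for some $\theta>0$ and $b_0\in\R$.
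\end{theorem}

\begin{proof}
Conjugating by $L$ or by $-L$, we obtain a tame semigroup in $\HH$ that contains the translations $\tau_b(x)=x+b$, $b>0$, and the map $g$ representing $T$. We must show that $g$ is affine.

\medskip\noindent\emph{Step 1: $g$ and $g^{-1}$ are locally absolutely continuous.}
Let $h$ be either map. For $a,b>0$, the set $\{x:h(x+b)-h(x)>a\}$ has at most $d$ components. For $h=g$ this follows by comparing $g\tau_b$ with $\tau_ag$. For $h=g^{-1}$, the set is the image under $g$ of $\{\tau_bg>g\tau_a\}$.

Fix a bounded open interval $I$ and put $D=h(\sup I+1)-h(\inf I)$. For $s>0$, the set
\[
\{x\in I:h(x+1/n)-h(x)>s/n\}
\]
consists of at most $d$ intervals. By Markov's inequality, their total length is at most $D/s$. Along a subsequence in $n$ their endpoints converge, and define a union $E_s$ of at most $d$ closed intervals of total length at most $D/s$. Summing increments shows that $h$ is $s$-Lipschitz on each compact interval in $I\setminus E_s$.

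The points of $I$ near which $h$ is not Lipschitz thus belong to every $E_s$, so there are at most $d$ of them. As $h$ is continuous and monotone, it is absolutely continuous on $I$. In particular, $g$ and $g^{-1}$ preserve null sets, and $0<g'<\infty$ almost everywhere.

\medskip\noindent\emph{Step 2: the translates of $v=1/g'$ span a finite-dimensional space.}
For $\mathbf a=(a_1,\ldots,a_k)\in(0,\infty)^k$, put $w_0=\id$ and $w_j=g\tau_{a_j}w_{j-1}$. Let $V(\mathbf a)$ be the span of $1/w_0',\ldots,1/w_{k-1}'$, where functions that agree almost everywhere are identified. Call $x$ \emph{good} if $g$ has a finite positive derivative at each point $w_{j-1}(x)+a_j$. Almost every $x$ is good. For such $x$, the chain rule shows that $w_k(x)$ is differentiable in the parameters at $\mathbf a$, with
\[
\frac{\partial w_k(x)}{\partial a_j}=\frac{w_k'(x)}{w_{j-1}'(x)}.
\]
No combination $\sum_je_j/w_{j-1}'$ can take alternating strict signs at $d+1$ good points. Otherwise, for small $\varepsilon>0$, the difference of the words with parameters $\mathbf a+\varepsilon\mathbf e$ and $\mathbf a$ would do so too. It follows that $\dim V(\mathbf a)\leq d$, since a space of larger dimension interpolates arbitrary values at some $d+1$ good points.

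Choose $k$ and $\mathbf a$ so that the dimension is maximal. For every $b>0$, the space $V(\mathbf a,b,1)$ contains $V(\mathbf a)$, and so equals it. It also contains the function $v(w_k+b)/w_k'$. Hence all the translates $v(\cdot+b)$, $b>0$, lie in the finite-dimensional space
\[
\{(w_k'\,\xi)\circ w_k^{-1}:\xi\in V(\mathbf a)\}.
\]
Let $W$ be their span. Outside a null set, each element of $W$ changes sign only finitely often. Translation by $b>0$ maps $W$ injectively into itself, hence onto itself. So $W$ is invariant under all translations and contains $v$.

\medskip\noindent\emph{Step 3: $v$ is constant.}
We use the classical argument for translation-invariant spaces \citep[cf.][]{AK}. Translation is continuous for local convergence in measure, so it acts on $W$ as a continuous one-parameter matrix group. Thus, for a column $\mathbf v$ of basis elements, there is a matrix $A$ with $\mathbf v(x+b)=e^{bA}\mathbf v(x)$ for almost all $(x,b)$. Fixing a suitable $x$ shows that every element of $W$ is almost everywhere an exponential polynomial. A non-real eigenvalue of $A$ would put into $W$ a function $e^{\lambda x}\cos(\mu x)$ with $\mu\neq0$, which changes sign infinitely often. Therefore $v=\sum_iQ_i(x)e^{\lambda_ix}$, with non-zero polynomials $Q_i$ and distinct real $\lambda_i$.

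Since $g$ is locally absolutely continuous and maps $\R$ onto $\R$, the integral $\int dx/v(x)$ diverges at both ends. This excludes positive and negative $\lambda_i$, and then forces the polynomial $v$ to have degree at most one. As $v>0$ almost everywhere, it is constant, and $g$ is affine.
\end{proof}

\begin{corollary}
\label{cor:omo}
A distortion preserves some tame family that is stable under all geometric minima if and only if it acts on the odds as $\Lambda\mapsto\beta\Lambda^\theta$ for some $\beta,\theta>0$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:affine} for the logit link. For sufficiency, take the oMO family over any continuous baseline.
\end{proof}

\begin{remark}
The d-oMO family over a continuous baseline is tame, and is geometric extreme stable by \cite{AHO}. By Corollary~\ref{cor:single}, it is closed under neither maxima nor minima of any fixed size $n\geq2$. By Corollary~\ref{cor:omo}, it is not stable under any of its own distortions with $\alpha>0$ and $\theta\neq1$. The same conclusions hold for every tame enlargement that keeps geometric extreme stability. So a tame family may contain both the proportional odds and the proportional hazards transforms of a baseline, but it cannot be closed under both.
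\end{remark}

\begin{remark}
For the link $\log(-\log(1-t))$, Theorem~\ref{thm:affine} gives the counterpart of Corollary~\ref{cor:omo} for hazards. A tame family that is stable under $1-(1-t)^\theta$ for all $\theta>1$ can be preserved only by distortions that act on the cumulative hazard as $H\mapsto\beta H^{\kappa}$, with $\beta,\kappa>0$.
\end{remark}

\end{document}
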